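# Rest-to-Rest Optimal Control on Compact Semisimple Lie Groups: A Cubic Threshold for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential Dynamic Programming (DDP) on Lie groups certifies only local optimality. We ask when this certificate is also global. We consider rest-to-rest maneuvers of a fully actuated, left-invariant mechanical system on a compact semisimple Lie group, with arbitrary inertia. The running cost is $\frac12|u|^2+\frac a2|\xi|^2+\frac bp|\xi|^p$, where $u$ is the torque, $\xi$ is the velocity, and the norm is bi-invariant. The exponent $p=3$ is critical. Let $p=3$ and $a,b,\delta>0$. For all sufficiently long horizons, every trajectory satisfying the second-order necessary conditions is within a factor $1+\delta$ of the optimum of its homotopy class. It is the unique minimizer of that class unless the target is close to the cut locus. For $p<3$, no choice of weights or horizon achieves this: every rigid body with distinct principal moments has, for almost every target, local minimizers of arbitrarily large cost. This includes the usual quadratic cost. The positive result carries over, approximately, to second-order stationary points of DDP for large terminal weights and small time steps.

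## I. Introduction

Attitude maneuvers and related motion planning tasks are optimal control problems on Lie groups. They are nonconvex, and are usually solved by local methods such as Differential Dynamic Programming [2]. Boutselis and Theodorou [1] derived DDP on Lie groups, analyzed its convergence to stationary points, and applied it to the reorientation of a rigid satellite. They call the output (sub)optimal, and leave open how far it can be from the optimum.

Most convergence results for this family of methods also concern stationary points [3]–[5]. Roulet et al. [6] obtain global optimality in Euclidean space, when the one-step linearization is surjective, the state cost is gradient dominated, and the controls are not penalized. These conditions exclude the satellite problem. On Lie groups, [7] designs cost functions that speed up convergence, and [8] certifies individual instances through moment relaxations. Minimum-effort curves have also been studied as Riemannian cubics [9], with results on the multiplicity of critical points [10] and on tests for local optimality [11].

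The picture is clearer when the velocity is controlled directly. For a bi-invariant metric on a simply connected compact group, a geodesic without interior conjugate points is globally shortest [12]. For left-invariant metrics on compact semisimple groups, Le Brigant, Lichtenfelz and Preston [13] bound the first conjugate time. Our Lemma IV.2 adapts their test variation. With torque inputs, however, bending a fast trajectory is expensive, and a long spin can be locally optimal.

In this paper we find the growth of the velocity penalty at which such spins disappear. All results concern rest-to-rest maneuvers of fully actuated, left-invariant systems on compact semisimple groups, with costs measured in a bi-invariant norm. Our contributions are the following:

- We derive a monotonicity formula that bounds the cost of any extremal in terms of its Noether momentum. For $p>3$ and $b>0$, or for $p=3$ and $b$ large, it bounds the cost of all local minimizers (Theorem IV.1).
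- For $p\ge3$ and large weights $a\ge b$ on the unit horizon, we prove that second-order stationarity implies near-optimality within the homotopy class. Away from the cut locus it implies exact optimality and uniqueness (Theorem V.1). For $p=3$, any fixed positive weights suffice once the horizon is long.
- We transfer this guarantee to points at which DDP stops with positive definite $Q_{uu}$, for suitable terminal costs and fine discretizations (Corollary V.1).
- We show that the exponent cannot be lowered. For $p<3$, or for $p=3$ and $b$ small, every rigid body with distinct principal moments has local minimizers of unbounded cost, for almost every target (Theorem VI.1). This covers the inertia and target used in [1].

Section II collects notation. Section III states the problem and expands its cost. Section IV proves the a priori bound, and Section V the global optimality results. Section VI treats the rigid satellite, and Section VII concludes.

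## II. Preliminaries and Notation

Let $G$ be a compact, connected, semisimple Lie group with identity $e$ and Lie algebra $\mathfrak g$. We fix an $\mathrm{Ad}$-invariant inner product, so that $\langle[X,Y],Z\rangle$ is totally antisymmetric. It identifies $\mathfrak g^*$ with $\mathfrak g$ and gives a bi-invariant distance on $G$. The norm of $L^q(0,1)$ is written $\|\cdot\|_q$.

**Homotopy classes.** The universal cover $\tilde G$ is compact. A homotopy class of curves from $e$ to $g_d$ corresponds to a lift $\tilde g_d\in\tilde G$ of $g_d$.

**Cut locus.** Let $\mathcal A=\{X\in\mathfrak g:\|\mathrm{ad}_X\|\le2\pi\}$, a compact set. The first conjugate point along $\exp(tX)$ occurs at $t=2\pi/\|\mathrm{ad}_X\|$. On $\tilde G$, the cut locus equals the first conjugate locus [12]. Consequently, on $\tilde G$:

- $\exp(\mathcal A)=\tilde G$, and $\mathrm{dist}(e,\exp X)=|X|$ for $X\in\mathcal A$;
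- an interior point $X$ of $\mathcal A$ is the only preimage of $\exp X$ in $\mathcal A$.

We call a homotopy class *$\delta$-regular* if $\tilde g_d=\exp X$ with $\|\mathrm{ad}_X\|\le2\pi-\delta$. This excludes a neighborhood of the cut locus, which is a null set.

**Isoperimetric inequality.** For every closed $H^1$ curve $\varphi:[0,1]\to\mathfrak g$,
$$\Big|\int_0^1\langle X,[\varphi,\dot\varphi]\rangle dt\Big|\le\frac{\|\mathrm{ad}_X\|}{2\pi}\|\dot\varphi\|_1^2.\tag{1}$$
To see this, parametrize $\varphi$ at constant speed, subtract its mean, and apply Wirtinger's inequality.

**Constants.** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the group, its metric, the inertia and $p$.

## III. Expanding the Cost about a Trajectory

### A. Problem definition

Let $\mathbb I:\mathfrak g\to\mathfrak g$ be a symmetric positive definite inertia operator. We consider
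$$\dot g=g\xi,\qquad \dot M=[M,\xi]+u,\qquad M=\mathbb I\xi,\tag{2}$$
with $u\in L^2$, and the problem
$$\begin{gathered}\min\ J=\int_0^T\Big(\tfrac12|u|^2+W(\xi)\Big)dt,\qquad W(\xi)=\tfrac a2|\xi|^2+\tfrac bp|\xi|^p,\\ g(0)=e,\qquad g(T)=g_d,\qquad \xi(0)=\xi(T)=0.\end{gathered}\tag{3}$$
Here $a,b\ge0$ and $p>2$. Trajectories are the $H^2$ curves in $G$, and local minimality refers to this topology. Each homotopy class contains a minimizer, by the direct method.

Rescaling time turns (3), up to a constant factor, into the same problem with horizon $1$ and weights
$$(aT^2,\ bT^{4-p}).\tag{4}$$
We therefore set $T=1$.

### B. Perturbed trajectories

We work with the spatial quantities
$$\omega=\mathrm{Ad}_g\xi,\qquad \mathbb J=\mathrm{Ad}_g\mathbb I\,\mathrm{Ad}_g^{-1},\qquad \Pi=\mathbb J\omega,\qquad U=\mathrm{Ad}_gu.$$
Equation (2) gives $\dot\Pi=U$. Also $\dot{\mathbb J}=\mathrm{ad}_\omega\mathbb J-\mathbb J\,\mathrm{ad}_\omega$.

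Let $\tilde g=kg$ be another trajectory, and put $\psi=k^{-1}\dot k$. Then $\tilde\xi=\mathrm{Ad}_g^{-1}(\omega+\psi)$ and $\tilde\Pi=\mathrm{Ad}_k(\Pi+\mathbb J\psi)$. Differentiating the latter yields
$$|\tilde\xi|=|\omega+\psi|,\qquad|\tilde u|=\big|U+\mathcal D\psi+[\psi,\mathbb J\psi]\big|,\tag{5}$$
where $\mathcal D\psi=\frac d{dt}(\mathbb J\psi)+[\psi,\Pi]$. For $k=\exp\varphi$ we have
$$\psi=\dot\varphi-\tfrac12[\varphi,\dot\varphi]+O(|\varphi|^2|\dot\varphi|).\tag{6}$$

### C. First- and second-order conditions

A trajectory is *stationary* if $J$ has zero derivative along $\exp(s\varphi)g$ for every $\varphi\in H^2_0$. These variations fix both end states.

**Lemma III.1.** *Let $g$ be stationary. Then $\Pi\in C^2$, and there is a constant $\mu\in\mathfrak g$ such that*
$$\nabla W(\omega)-\mathbb J\dot U+[\Pi,U]=\mu.\tag{7}$$
*Every trajectory $\tilde g=kg$ with the same end states satisfies*
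$$\begin{aligned}J(\tilde g)-J(g)=\int_0^1\Big(&\langle\mu,\psi\rangle+W(\omega+\psi)-W(\omega)-\langle\nabla W(\omega),\psi\rangle\\&+\langle U,[\psi,\mathbb J\psi]\rangle+\tfrac12\big|\mathcal D\psi+[\psi,\mathbb J\psi]\big|^2\Big)dt.\end{aligned}\tag{8}$$
*Moreover, the following quantity is constant:*
$$h=\tfrac12|U|^2-W(\omega)+\langle\mu-[\Pi,U],\omega\rangle.\tag{9}$$

*Proof.* By (5) and (6), the functional $\psi\mapsto\int\big(\langle U,\mathcal D\psi\rangle+\langle\nabla W,\psi\rangle\big)$ vanishes on all $\psi\in H^1_0$ of zero mean. Hence it equals $\int\langle\mu,\psi\rangle$ on $H^1_0$, for some $\mu$. This is the weak form of (7), and it gives the stated regularity. Expanding the square in (5) gives (8). Finally, (7) yields
$$\dot h=\langle\dot U,U-\mathbb J\dot\omega\rangle-\langle[\Pi,\dot U],\omega\rangle.$$
This vanishes because $U-\mathbb J\dot\omega=\dot{\mathbb J}\omega=[\omega,\Pi]$. ∎

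The constant $\mu$ is the Noether momentum of the control problem. By (6) and (8), the second variation is
$$\mathcal H(\varphi)=\int_0^1\Big(|\mathcal D\dot\varphi|^2+2\langle U,[\dot\varphi,\mathbb J\dot\varphi]\rangle+\nabla^2W(\omega)(\dot\varphi,\dot\varphi)-\langle\mu,[\varphi,\dot\varphi]\rangle\Big)dt.\tag{10}$$
We call a stationary trajectory *stable* if $\mathcal H\ge0$ on $H^2_0$. Every local minimizer is stable.

## IV. A Priori Bounds for Stable Trajectories

We bound $\mu$ from both sides. To cover terminal penalties later, we weaken the final boundary condition and assume only
$$\Pi(0)=0,\qquad\langle U(1),\Pi(1)\rangle\le0.\tag{11}$$

The first lemma uses a monotone quantity analogous to Sundman's function in celestial mechanics.

**Lemma IV.1.** *A stationary trajectory satisfying (11) has $h\ge J$ and*
$$|\mu|\ge c\big(\sqrt{ah}+b^{1/p}h^{1-1/p}\big).\tag{12}$$

*Proof.* Put
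$$N=\langle\nabla W(\omega),\omega\rangle-W(\omega)=\tfrac a2|\omega|^2+\tfrac{p-1}pb|\omega|^p\ge W(\omega).$$
Pairing (7) with $\omega$ and using (9) gives
$$\langle\ddot\Pi,\Pi\rangle=\tfrac12|U|^2+N-h.\tag{13}$$
Integration by parts then yields
$$h=\int_0^1\big(\tfrac32|U|^2+N\big)dt-\langle U(1),\Pi(1)\rangle\ge J.\tag{14}$$

Assume $h>0$, since otherwise there is nothing more to prove. By (9), $|U(0)|^2=2h>0$. Thus $\langle\Pi,U\rangle>0$ for small $t>0$, and by (11) this function has a first zero $t_1\in(0,1]$. On $(0,t_1)$ the function $r=|\Pi|$ increases. Define
$$\sigma=\frac{h-\frac12\dot r^2}{r}.$$
Since $r\ddot r+\dot r^2=\langle\ddot\Pi,\Pi\rangle+|U|^2$, equation (13) gives
$$\dot\sigma=-\frac{\dot r}{r^2}\Big(\tfrac32\big(|U|^2-\dot r^2\big)+N\Big)\le-c\,\dot r\,(a+br^{p-2})\qquad\text{on }(0,t_1).\tag{15}$$

As $t\to0$, the component of $U$ orthogonal to $\Pi$ is $O(t)$, so $(|U|^2-\dot r^2)/r\to0$. By (9),
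$$\frac{h-\frac12|U|^2}{r}\le\|\mathbb I^{-1}\|\,\big|\mu-[\Pi,U]\big|.$$
Hence $\limsup_{t\to0}\sigma\le\|\mathbb I^{-1}\||\mu|$. At the other end, $\sigma(t_1)=h/r_1$ with $r_1=r(t_1)$. Integrating (15), we obtain
$$\|\mathbb I^{-1}\||\mu|\ge\frac h{r_1}+c\big(ar_1+br_1^{p-1}\big).$$
The weighted arithmetic–geometric mean inequality now gives (12). ∎

**Lemma IV.2.** *A stable trajectory satisfies*
$$|\mu|\le C\int_0^1\big(1+|\omega|^2+|U|+a+b|\omega|^{p-2}\big)dt.\tag{16}$$

*Proof.* By semisimplicity, there are unit vectors $X,Y$ with $\langle\mu,[X,Y]\rangle\ge c|\mu|$. Fix $f_1,f_2\in C_c^\infty(0,1)$ with $\int(f_1\dot f_2-f_2\dot f_1)=1$, and take $\varphi=f_1X+f_2Y$. The last term of (10) contributes at most $-c|\mu|$. Since $|\mathcal D\dot\varphi|\le C(1+|\omega|)$, the other terms are bounded by the right side of (16). ∎

At speed $L$, the lower bound is of order $bL^{p-1}$. The term $|\omega|^2$ in the upper bound is of order $L^2$. This comparison is the origin of the critical exponent.

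**Theorem IV.1.** *Let $p\ge3$. There are $b_0\ge1$ and $C$ such that, for all $a\ge0$ and $b\ge b_0$, every stable trajectory satisfying (11) obeys*
$$J+|\mu|\le C(a+b).$$
*If $p>3$, the same holds for every $b>0$, with $C$ depending also on $b$.*

*Proof.* Put $L=(J/b)^{1/p}$, so that $\|\omega\|_p\le CL$ and $\|U\|_2\le C\sqrt b\,L^{p/2}$. The two lemmas give
$$c_1\big(\sqrt{aJ}+bL^{p-1}\big)\le|\mu|\le C_1(a+E),\qquad E=1+L^2+\sqrt b\,L^{p/2}+bL^{p-2}.$$
We have
$$\frac E{bL^{p-1}}=\frac1{bL^{p-1}}+\frac1{bL^{p-3}}+\frac1{\sqrt b\,L^{p/2-1}}+\frac1L.$$
This is at most $c_1/(2C_1)$ whenever $b\ge b_0$ and $L\ge L_0$, for suitable $b_0,L_0$. For $p>3$, any $b>0$ works with $L_0=L_0(b)$.

If $L\ge L_0$, then $C_1E\le|\mu|/2$. Hence $|\mu|\le2C_1a$, which forces $a>0$ and $J\le Ca$. If $L<L_0$, then $J\le L_0^pb$ and $E\le Cb$. ∎

## V. Global Optimality Analysis

Throughout this section we impose the following.

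**Assumption V.1.** *(i) $p\ge3$, (ii) $a\ge b\ge b_0$, with $b_0$ from Theorem IV.1.*

The symbol $o(1)$ denotes a quantity that tends to zero as $a\to\infty$, uniformly in $b$, in the target, and in the stable trajectory considered.

**Lemma V.1.** *Let $g$ be a stable trajectory of (3), and define $\omega_*$ by $\nabla W(\omega_*)=\mu$. Then $|\omega_*|\le C$, and $z=\omega-\omega_*$ satisfies*
$$a\|z\|_2^2+b\|z\|_p^p+\|U\|_2^2\le C\sqrt a.\tag{17}$$
*Moreover, $\|U\|_\infty=o(a)$ and $\|\mathrm{ad}_{\omega_*}\|\le2\pi+o(1)$.*

*Proof.* Theorem IV.1 gives $|\omega_*|\le|\mu|/a\le C$ and $\|\omega\|_2\le C$. By (9) and (14), $|U(0)|^2=|U(1)|^2=2h\le Ca$. Pair (7) with $z$ and integrate by parts:
$$\int\langle\nabla W(\omega)-\nabla W(\omega_*),z\rangle+\|U\|_2^2=-\big[\langle U,\mathbb J\omega_*\rangle\big]_0^1+\int\big(\langle U,\dot{\mathbb J}\omega_*\rangle-\langle[\Pi,U],z\rangle\big).$$
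The first integral is at least $a\|z\|_2^2+2^{2-p}b\|z\|_p^p$. The boundary term is $O(\sqrt a)$. Since $\|\Pi\|_\infty^2\le2\|\Pi\|_2\|U\|_2$, the last integral is at most
$$C\int|U|\big(|\omega|+|\omega|^2\big)\le C\big(\|U\|_2+\|U\|_2^{3/2}\big)\le\tfrac12\|U\|_2^2+C.$$
This proves (17).

Next, (7), (17) and Hölder's inequality give
$$\|U\|_\infty\le|U(0)|+\|\dot U\|_1\le C\big(\sqrt a+a\|z\|_1+b\|z\|_p^{p-1}+\|U\|_2\big)=o(a).$$

For the last claim, put $\alpha=\|\mathrm{ad}_{\omega_*}\|$ and $\chi_*=a+b|\omega_*|^{p-2}$, so that $\mu=\chi_*\omega_*$. If $\alpha>0$, there are orthonormal $X,Y\perp\omega_*$ with $[\omega_*,X]=\alpha Y$. Take $\varphi=f_1X+f_2Y$, for fixed $f_1,f_2\in C_c^\infty(0,1)$. Since $p\ge3$,
$$\|\nabla^2W(\omega)-\nabla^2W(\omega_*)\|\le Cb\big(|z|+|z|^p\big).$$
Thus (10) and (17) yield
$$0\le\frac{\mathcal H(\varphi)}{\chi_*}=\int_0^1\Big(\dot f_1^2+\dot f_2^2-\alpha\big(f_1\dot f_2-f_2\dot f_1\big)\Big)dt+o(1).$$
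Choosing $(f_1,f_2)$ close in $H^1$ to $(\cos2\pi t-1,\ \sin2\pi t)$ gives $\alpha\le2\pi+o(1)$. ∎

We can now state the main result.

**Theorem V.1.** *Let $0<\delta<\pi$. There is $a_0$, depending only on $G$, its metric, $\mathbb I$, $p$ and $\delta$, with the following property. If Assumption V.1 holds and $a\ge a_0$, then for every target in (3):*

1. *each stable trajectory has cost at most $1+\delta$ times the minimum over its homotopy class;*
2. *each $\delta$-regular homotopy class contains exactly one stable trajectory, namely its global minimizer.*

*Proof.* We lift the problem to $\tilde G$. For a stable trajectory, the curve $\exp(-t\omega_*)g(t)$ has speed $|z|$. By (17),
$$\max_t\ \mathrm{dist}\big(g(t),\exp(t\omega_*)\big)=o(1).\tag{18}$$
By Lemma V.1, $\omega_*$ lies within $o(1)$ of $\mathcal A$.

We prove the second claim first. Write $\tilde g_d=\exp X_d$ with $\|\mathrm{ad}_{X_d}\|\le2\pi-\delta$. Such targets form a compact set, and $X_d$ is the only preimage of $\tilde g_d$ in $\mathcal A$. Hence (18) implies $\omega_*=X_d+o(1)$.

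Let $g$ and $\tilde g$ be two stable trajectories in this class. By (18), $\tilde g=\exp(\varphi)g$ with $\varphi\in H^2_0$ and $\|\varphi\|_\infty=o(1)$. We estimate the terms of (8).

Put $\chi(t)=a+b|\omega(t)|^{p-2}$. Since $W$ is a convex function of $|\omega|^2$,
$$W(\omega+\psi)-W(\omega)-\langle\nabla W(\omega),\psi\rangle\ge\tfrac12\chi|\psi|^2.$$
By Lemma V.1, $|\langle U,[\psi,\mathbb J\psi]\rangle|\le o(1)\chi|\psi|^2$. The ratio $\chi_*/\chi$ is bounded, and tends to $1$ in measure by (17). The Cauchy–Schwarz inequality and (6) therefore give
$$\int\chi|\psi|^2\ge\frac{\|\psi\|_1^2}{\int\chi^{-1}}\ge(1-o(1))\,\chi_*\|\dot\varphi\|_1^2.$$
Finally, (1), (6) and $\|\varphi\|_\infty\le\|\dot\varphi\|_1$ give
$$\int\langle\mu,\psi\rangle\ge-\frac{\chi_*}2\Big(\frac{\|\mathrm{ad}_{\omega_*}\|}{2\pi}+o(1)\Big)\|\dot\varphi\|_1^2.$$
Dropping the square in (8), we arrive at
$$J(\tilde g)-J(g)\ge\frac{\chi_*}2\Big(\frac\delta{2\pi}-o(1)\Big)\|\dot\varphi\|_1^2.$$
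If $g\neq\tilde g$ and $a$ is large, this gives $J(\tilde g)>J(g)$. Exchanging the two trajectories gives the opposite inequality. So the class contains at most one stable trajectory, and its minimizer is one.

For the first claim, let $d=\mathrm{dist}(e,\tilde g_d)$. By (18) and Section II, $|\omega_*|=d+o(1)$. Hence (17) gives
$$J(g)\le\tfrac a2d^2+\tfrac bpd^p+o(a).$$
Every trajectory in the class has length at least $d$. By Jensen's inequality, its cost is at least $\frac a2d^2+\frac bpd^p$. If the class is not $\delta$-regular, then $d\ge c$, and the claim follows for large $a$. Otherwise it follows from the second claim. ∎

**Remark V.1.** By (4), for $3\le p<4$ and any fixed $a,b>0$, the hypotheses hold for all sufficiently long horizons. An arbitrarily small cubic term is therefore enough.

**Remark V.2.** On $SO(3)$, a target with rotation angle $\theta\in[0,\pi]$ has two classes, with $\|\mathrm{ad}_{X_d}\|=\theta$ and $2\pi-\theta$. Under the hypotheses of the theorem, the first contains exactly one local minimizer, for every target. So does the second when $\theta\ge\delta$.

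We now turn to DDP. As in [1], the final constraints are replaced by a terminal cost
$$\mathsf w\big(F(g(1))+\tfrac12|\xi(1)|^2\big),$$
and the problem is discretized with step $\Delta t$. Identify control sequences with step functions. Write the continuous and discrete costs as $\frac12\|u\|_2^2+\Phi(u)$ and $\frac12\|u\|_2^2+\Phi_\Delta(u)$.

**Assumption V.2.** *(i) $F$ is smooth, and $g_d$ is its only critical point with positive semidefinite Hessian. (ii) If $\Delta t\to0$ and $u_\Delta\rightharpoonup u$ weakly in $L^2$, then $\nabla\Phi_\Delta(u_\Delta)\to\nabla\Phi(u)$ in $L^2$. Also $\nabla^2\Phi_\Delta(u_\Delta)(v_\Delta,v_\Delta)\to\nabla^2\Phi(u)(v,v)$ whenever $v_\Delta\to v$ in $L^2$.*

Part (i) holds for $\|I-R_d^\top R\|_F^2$ on $SO(3)$, and for $1-\langle q,q_d\rangle$ on the unit quaternions. Part (ii) holds for the forward Euler scheme of [1]. Indeed, the control enters (2) additively, and its integrals converge uniformly. Gronwall's inequality then gives uniform convergence of the states, the linearized states and the adjoints.

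**Corollary V.1.** *Assume the hypotheses of Theorem V.1 and Assumption V.2. For every $\epsilon>0$ there is $\mathsf w_0$ such that, for all $\mathsf w\ge\mathsf w_0$ and $\bar J$, the following holds when $\Delta t$ is small enough.*

*Suppose a control sequence has cost at most $\bar J$, and the exact, unregularized backward pass of DDP gives $Q_u^k=0$ and $Q_{uu}^k\succ0$ for all $k$. Then the sequence is within $\epsilon$ in $L^2$ of the control of a stable trajectory of (3). If $G$ is simply connected and the target is $\delta$-regular, that trajectory is the global minimizer.*

*Proof.* See Appendix A. ∎

Since DDP decreases the cost, $\bar J$ can be taken as the cost of the initial guess, however poor.

## VI. The Rigid Satellite and Sharpness of the Exponent

Let $G=SO(3)$, with $\mathfrak g=\mathbb R^3$. We write $R$ for the attitude and $R_d$ for the target. Let $B=\mathbb I^{-1}$ have eigenvalues $\beta_1>\beta_2>\beta_3$, with right-handed orthonormal eigenvectors $e_1,e_2,e_3$. Put
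$$v_\pm=\sqrt{\beta_1-\beta_2}\,e_1\pm\sqrt{\beta_2-\beta_3}\,e_3,\qquad\lambda=\sqrt{(\beta_1-\beta_2)(\beta_2-\beta_3)}.$$
We consider targets such that
$$(e_2\cdot R_dv_+)\,(v_-\cdot R_de_2)\ne0.\tag{19}$$
This holds for almost every $R_d$. It holds in particular for the data of [1], namely $\mathbb I=\mathrm{diag}(10,11.1,13)$ and $R_d=Rot_x(30^\circ)Rot_z(70^\circ)$. In this section, constants may depend on $\mathbb I$ and $R_d$, but not on $a$, $b$ or $p\in(2,3]$.

**Theorem VI.1.** *Assume distinct principal moments and (19). There is $b_1>0$ such that (3) has local minimizers of arbitrarily large cost in each of the following cases:*

1. *$2<p<3$, with arbitrary $a,b\ge0$;*
2. *$p=3$, with arbitrary $a\ge0$ and $0\le b\le b_1$.*

By (4), the first case applies to every horizon. Since there are only two homotopy classes, at least one of them contains local minimizers of unbounded cost. These minimizers spin many times about the intermediate axis. We need two lemmas to construct them.

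*Speed profile.* Let $P(r)=\frac a2(\beta_2r)^2+\frac bp|\beta_2r|^p$. For $L>0$ define
$$V(L)=\min\Big\{\int_0^1\big(\tfrac12\dot\rho^2+P(\rho)\big)dt:\ \rho(0)=\rho(1)=0,\ \int_0^1\rho=L\Big\}.$$

**Lemma VI.1.** *The minimizer $\rho$ is symmetric about $t=\frac12$, and solves $-\ddot\rho+P'(\rho)=\nu$ for a constant $\nu$. With $A=\dot\rho(0)$,*
$$\max\{12L,P'(L)\}\le\nu\le C\big(L+P'(L)\big),\qquad\nu L\le A^2\le4\nu L,$$
$$\tfrac12\min\{At,L\}\le\rho(t)\le\min\{At,2L\}\qquad(0\le t\le\tfrac12).$$

*Proof.* See Appendix B. ∎

*Nearly free motions.* For a trajectory, put $r=|M|$, $s(t)=\int_0^tr$ and $\ell=s(1)$. Where $r>0$, put $m=M/r$, $n=Rm$ and $y_\pm=v_\pm\cdot m$. Let $u_\perp$ be the component of $u$ orthogonal to $m$, with $u_\perp=0$ where $r=0$. Primes on $R$, $m$, $n$ and $y_\pm$ denote $d/ds$. Then
$$R'=R\,\widehat{Bm},\qquad m'=m\times Bm+\kappa,\qquad n'=R\kappa,\tag{20}$$
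where $\kappa=u_\perp/r^2$ and $\hat xy=x\times y$. Solutions with $\kappa=0$ are called *free motions*.

We have $Bm=\beta_2m+\frac12(y_-v_++y_+v_-)$ and $v_+\times v_-=2\lambda e_2$. Therefore
$$y_\pm'=\mp\lambda m_2y_\pm+v_\pm\cdot\kappa,\qquad(Rv_\pm)'=\beta_2\,n\times Rv_\pm\mp\lambda y_\pm Re_2.\tag{21}$$
For $\kappa=0$, these express the classical facts that the separatrices lie in the planes $y_\pm=0$, and that their normals precess uniformly.

Let $n_*$ be a unit vector orthogonal to $v_-$ and $R_dv_+$. By (19), it is unique up to sign, and neither $n_*$ nor $R_d^\top n_*$ equals $\pm e_2$. Define rotations $R_\pm$ by
$$R_\pm e_2=n_*,\qquad R_-v_-=v_-,\qquad R_+v_+=R_dv_+.$$
Since $R_+R_-^{-1}$ fixes $n_*$, the set
$$\mathcal L=\{L>0:\exp(\beta_2L\hat n_*)R_-=R_+\}$$
is an arithmetic progression with step $2\pi/\beta_2$.

Consider the two free motions with $n=n_*$ given by $R_{\rm in}(0)=I$ and $R_{\rm out}(0)=R_d$. Along the first, $y_-=0$ and $m_2'=\lambda(1-m_2^2)$. Along the second, $y_+=0$ and $m_2'=-\lambda(1-m_2^2)$. Thus $m\to e_2$ exponentially, as $s\to+\infty$ and $s\to-\infty$ respectively. By (21), as $s\to+\infty$,
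$$\begin{aligned}R_{\rm in}(s)&=\exp(\beta_2s\hat n_*)R_-+O(e^{-cs}),\\ R_{\rm out}(-s)&=\exp(-\beta_2s\hat n_*)R_++O(e^{-cs}),\end{aligned}\tag{22}$$
together with two derivatives.

Fix $\delta_0>0$ so that $|y_+|,|y_-|\le2\delta_0$ implies $|m_2|>\frac12$. Fix $s_0>1$ so that both motions have $m_2>\frac34$ and $|y_\pm|<\delta_0$ once $s\ge s_0-1$ in (22).

**Lemma VI.2.** *There is $\eta>0$ such that the following holds for all large $L\in\mathcal L$. Let $(R,m)$ solve (20) on $[0,\ell]$, with*
$$|R(0)-I|+|R(\ell)-R_d|+\int_0^\ell|\kappa|\,ds\le\eta,\tag{23}$$
$$|\ell-L|\le\pi/\beta_2,\qquad|n-n_*|\le1,\qquad m_2\ge\tfrac12\ \text{ on }[s_0,\ell-s_0].\tag{24}$$
*Then all inequalities in (24) are strict, and $\int_0^\ell|y_+y_-|\,ds\le C$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem VI.1.* Take a large $L\in\mathcal L$, with $\rho,\nu,A$ as in Lemma VI.1. Put $\tau=L^{-7/8}$ and
$$D=\frac12\int_0^1\big((\dot r-\dot\rho)^2+|u_\perp|^2\big)dt.$$
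Let $K\ge1$ be a constant to be chosen. Let $\mathcal K$ be the set of trajectories of (3) with $D\le K\nu$ that satisfy (24), where the condition on $n$ is imposed for $t\in[\tau,1-\tau]$. We show that the minimum of $J$ over $\mathcal K$ is attained in its interior.

By Lemma VI.1, $\nu/L^2\to0$ if $p<3$, and $\limsup\nu/L^2\le Cb$ if $p=3$. Given $K$, we may thus make $K\nu/L^2$ as small as needed, by choosing first $b_1$ and then $L$.

*Step 1: trajectories in $\mathcal K$ are nearly free.* For $t\le\frac12$ we have $|r-\rho|\le\sqrt{2K\nu t}$, and the symmetric bound holds near $t=1$. Since $\nu\le A^2/L$ and $L\tau\to\infty$, Lemma VI.1 gives
$$r\le3L\ \text{ on }[0,1],\qquad r(t),\,r(1-t)\ge\tfrac14\min\{At,L\}\ \text{ for }\tau\le t\le\tfrac12.$$
Consequently,
$$\Big(\int_\tau^{1-\tau}|\kappa|\,r\,dt\Big)^2\le2D\int_\tau^{1-\tau}\frac{dt}{r^2}\le64K\Big(\frac1{L\tau}+\frac\nu{L^2}\Big).$$
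Each of the two end intervals has $s$-length at most
$$A\tau^2+\sqrt{2K\nu}\,\tau^{3/2}=O(L^{-1/4}).$$
Replace the motion on these intervals by the free continuation of its middle part. The resulting curve satisfies (23). Lemma VI.2 then shows that (24) is strict on $\mathcal K$. It also gives $\int|y_+y_-|\,ds\le C$, because the end intervals are short.

*Step 2: a lower bound on $\mathcal K$.* We have $|\xi|\ge m\cdot\xi=r(\beta_2+y_+y_-)$. Convexity gives
$$W(\xi)\ge P(r)-CrP'(r)|y_+y_-|,$$
and $P'(r)\le P'(3L)\le9\nu$. Convexity of $P$ and the equation for $\rho$ also give
$$\int\big(\tfrac12\dot r^2+P(r)\big)\ge V(L)+\nu(\ell-L)+\tfrac12\int(\dot r-\dot\rho)^2.$$
Since $|u|^2=\dot r^2+|u_\perp|^2$ almost everywhere, Step 1 yields
$$J\ge V(L)+D-C_2\nu\qquad\text{on }\mathcal K,\tag{25}$$
with $C_2$ independent of $K$.

*Step 3: a competitor.* By (22) and the definition of $\mathcal L$, the curves $R_{\rm in}(s)$ and $R_{\rm out}(s-L)$ differ by $O(e^{-cL})$ in $C^2$ on $[L/2-1,L/2+1]$. Join them there with a cutoff function, and traverse the resulting curve with parameter $\int_0^t\rho$.

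This trajectory has $D\to0$ and $\ell-L\to0$ as $L\to\infty$, and it belongs to $\mathcal K$. Along it, $\int(|y_+|+|y_-|)\,ds\le C$ and $|Bm|\le\beta_2+C(|y_+|+|y_-|)$. Hence its cost is at most $V(L)+C_3\nu$, with $C_3$ independent of $K$.

*Step 4: conclusion.* Choose $K=C_2+C_3+1$. Integration by parts gives
$$D=\tfrac12\|u\|_2^2+\int r\ddot\rho+\tfrac12\|\dot\rho\|_2^2.$$
So $D$, like $J$, is continuous in $u\in L^2$ and weakly lower semicontinuous. The controls in $\mathcal K$ are bounded in $L^2$. Their weak convergence implies uniform convergence of $(R,M)$, which preserves (24). Hence $J$ attains its minimum on $\mathcal K$.

At a minimizer, (25) and Step 3 give $D\le(K-1)\nu$, and (24) is strict by Step 1. The minimizer is therefore interior to $\mathcal K$, and is a local minimizer of (3). Its cost is at least $\frac12\int\dot r^2\ge6\ell^2$, which tends to infinity with $L$. ∎

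## VII. Conclusion

For the rest-to-rest problems considered here, cubic growth of the velocity penalty separates two regimes. Below it, even a fully actuated rigid body without obstacles has arbitrarily poor local minimizers, whatever the weights. At it, and for long horizons, the second-order test performed by DDP certifies near-optimality within the homotopy class, and exact optimality away from the cut locus.

Several questions remain. We did not compute $a_0$, $b_0$ or $b_1$, and we proved sharpness only on $SO(3)$. The monotonicity formula uses full actuation and the conservation of $|M|$ under free motion, so other torque weights may have a different threshold. Finally, Corollary V.1 describes the points at which DDP stops. It does not bound the number of iterations needed to reach them.

## Appendix A: Proof of Corollary V.1

In exponential coordinates along the nominal trajectory, the discrete problem is Euclidean. If all $Q_u^k$ vanish, the control is stationary, and the $Q_{uu}^k$ are the pivots of a block factorization of the Hessian [14], [15]. The Hessian is thus positive definite.

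Fix $\mathsf w$ and $\bar J$, and let $\Delta t\to0$. Such controls are bounded in $L^2$, so a subsequence converges weakly. Since $u_\Delta=-\nabla\Phi_\Delta(u_\Delta)$, Assumption V.2(ii) makes the convergence strong. It also shows that the limit is stationary for the continuous penalized problem, with nonnegative Hessian. It remains to show that such points approach the stable trajectories of (3) as $\mathsf w\to\infty$.

Each such point is stable in the sense of Section III. Variations with a free final state give
$$\mathbb J(1)U(1)=-\mathsf w\,\omega(1),\qquad\langle\mu,X\rangle=-\mathsf w\,\frac d{ds}\Big|_{s=0}F\big(\exp(sX)g(1)\big).$$
Hence $\langle U(1),\Pi(1)\rangle=-\mathsf w|\omega(1)|^2$, and (11) holds. By Theorem IV.1 and (12), the quantities $J$, $\mu$ and $h$ are bounded independently of $\mathsf w$. Then (14) gives $\omega(1)\to0$, and the formula for $\mu$ gives $dF(g(1))\to0$.

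Now vary by $\exp(sf(t)X)$, where $|X|=1$, $f(0)=\dot f(0)=\dot f(1)=0$ and $f(1)=1$. By (5), the second derivative of the running cost is bounded independently of $\mathsf w$. Therefore the Hessian of $F$ at $g(1)$ is bounded below by $-O(1/\mathsf w)$. Assumption V.2(i) now implies $g(1)\to g_d$.

By (7), $U$ is bounded in $H^1$. Along a subsequence, $\mu$ converges and $(g,\Pi,U)$ converges uniformly. The limit satisfies (7), the constraints in (3), and $\mathcal H\ge0$. The last assertion of the corollary follows from Theorem V.1. ∎

## Appendix B: Proof of Lemma VI.1

The problem is strictly convex, so its minimizer is unique and symmetric. Let $\rho_m=\max\rho$. At the maximum, $P'(\rho_m)\le\nu$. Hence $\ddot\rho=P'(\rho)-\nu\le0$ everywhere. Thus $\rho$ is concave and nonnegative, $L\le\rho_m\le2L$, and $\nu\ge P'(L)$.

Multiplying the equation by $\rho$ gives $\nu L=\int\big(\dot\rho^2+\rho P'(\rho)\big)$. Therefore $12L^2\le\nu L\le3V(L)$. Testing with $6Lt(1-t)$ gives $V(L)\le C(L^2+LP'(L))$.

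The energy identity gives $\frac12A^2=\nu\rho_m-P(\rho_m)$. Since $0\le P(\rho_m)\le\frac12\nu\rho_m$, we obtain $\nu L\le A^2\le4\nu L$.

Finally, $At-\frac12\nu t^2\le\rho(t)\le At$. For $t\le L/A$ we have $\nu t\le A$, so $\rho(t)\ge At/2$. For $L/A\le t\le\frac12$, monotonicity gives $\rho(t)\ge L/2$. ∎

## Appendix C: Proof of Lemma VI.2

Constants here may depend on $s_0$, but not on $\eta$ or $L$. Integrate the equation for $y_-$ in (21) backward from $\ell-s_0$, using $m_2\ge\frac12$ down to $s_0$ and Gronwall's inequality on $[0,s_0]$. This gives
$$|y_-(s)|\le Ce^{-\lambda(\ell-s)/2}+C\int_s^\ell e^{-\lambda(s'-s)/2}|\kappa(s')|\,ds'.$$
For large $L$, both the supremum and the integral of $|y_-|$ over $[0,\ell/2]$ are therefore $O(\eta)$. In the same way, both are $O(\eta)$ for $|y_+|$ over $[\ell/2,\ell]$. This bounds $\int|y_+y_-|$.

By (20), $n$ varies by at most $\eta$. Since $y_-(0)$ and $y_+(\ell)$ are $O(\eta)$, the vector $n$ is orthogonal to $v_-$ and $R_dv_+$ up to $O(\eta)$. With (24), this gives $n=n_*+O(\eta)$.

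It follows that $m$ is within $O(\eta)$ of the incoming motion on $[0,s_0]$, and of the outgoing motion on $[\ell-s_0,\ell]$. By (21), $|y_+|$ and $|y_-|$ are then at most $\delta_0+C\eta$ on $[s_0,\ell-s_0]$. For small $\eta$, this gives $m_2>\frac12$ there.

It remains to locate $\ell$. Let $S(s)$ be the smallest rotation taking $n_*$ to $n(s)$. Then $S=I+O(\eta)$ and $|S'|\le C|\kappa|$. By (21), the vectors $x_\pm=S^\top Rv_\pm$ satisfy
$$x_\pm'=\beta_2\,n_*\times x_\pm+O(|\kappa|+|y_\pm|).$$
Integrate the equation for $x_-$ forward from $0$, and that for $x_+$ backward from $\ell$. At the midpoint $m=e_2+O(\eta)$, so $R(\ell/2)e_2=n_*+O(\eta)$. Hence
$$R(\ell/2)=\exp\big(\tfrac12\beta_2\ell\hat n_*\big)R_-+O(\eta)=\exp\big(-\tfrac12\beta_2\ell\hat n_*\big)R_++O(\eta).$$
Thus $\exp(\beta_2\ell\hat n_*)=\exp(\beta_2L\hat n_*)+O(\eta)$. Since $|\ell-L|\le\pi/\beta_2$, we conclude that $|\ell-L|=O(\eta)$. ∎
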